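# The final shape of a Cucker–Smale flock with random failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $k$ agents, not all with the same velocity, that follow the discrete Cucker–Smale dynamics with time step $h<1/k$ and decay exponent $\alpha>0$. At every step each link fails independently with probability $\lambda\in(0,1)$. If a flock forms, its velocity is deterministic but its shape is random, and we ask whether this shape has a density. We prove that its law has no atoms, and that it is singular on the configurations where alignment is fast compared with the entropy of the failures. It is absolutely continuous where all agents are far enough apart, and everywhere if $h$ is below a constant depending only on $k$ and $\lambda$. For two agents the transition takes place at an explicit distance. In contrast with Bernoulli convolutions, no exceptional set of parameters has to be removed.

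## 1. Introduction and main result

A flocking theorem says that the velocities of a group of agents become equal and that their relative positions settle down. When communication is unreliable, one also wants to know what trace the failures leave on the final state.

Canale, Dalmao, Mordecki and Souza [2] added independent link failures to the model of Cucker and Smale [4]. They proved almost sure flocking for sub-linear decay of the interactions, and for linear decay below a critical initial velocity. Conditions for flocking under other failure mechanisms are given in [1, 5, 7]. In the model of [2] the final velocity is the mean initial velocity, so the failures can only be seen in the limiting configuration. The law of this configuration does not seem to have been studied, and it is the subject of this paper.

The closest results we know of concern other models of agreement. Gerencsér and Hendrickx [11] characterize the law of the output of the push-sum algorithm with lost messages by an invariance relation. Cao and Cortez [3] find Bernoulli convolutions as equilibria of an opinion model.

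Let $k\ge2$ agents have positions $X_i$ and velocities $V_i$ in $\mathbb R^3$, with
$$
X_i(t+h)=X_i(t)+hV_i(t),\qquad
V_i(t+h)=V_i(t)+h\sum_{j\ne i}\zeta^{ij}_t\,\frac{V_j(t)-V_i(t)}{(1+|X_i(t)-X_j(t)|)^{\alpha}} .
$$
The variables $\zeta^{ij}_t=\zeta^{ji}_t$ are independent for different pairs and times. They equal $0$ with probability $\lambda$ and $1$ otherwise.

Write $x[t]$ and $v[t]$ for the positions and velocities relative to the center of mass after $t$ steps. The system *flocks* if $x[t]$ has a limit $\hat x$. Let $W$ be the span of $v_1[0],\dots,v_k[0]$, and $r=\dim W$. The motion stays in the affine space
$$
\mathcal X=\Big\{y\in(\mathbb R^3)^k:\ \sum_i y_i=0,\ \ y_i-x_i[0]\in W\text{ for all }i\Big\},
$$
which has dimension $r(k-1)$. The words *singular* and *absolutely continuous* refer to Lebesgue measure on $\mathcal X$. We study the measure
$$
\nu(B)=\mathbf P(\text{the system flocks and }\hat x\in B),
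$$
which has total mass one when $\alpha<1$ [2].

For a configuration $y$ put $g_{ij}(y)=h(1+|y_i-y_j|)^{-\alpha}$. Let $\phi(y)$ be the Fiedler number, that is, the second smallest Laplacian eigenvalue, of the random graph with weights $\zeta_0^{ij}(1+|y_i-y_j|)^{-\alpha}$. Define the entropy of a link and the alignment rate by
$$
H(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda),\qquad
\chi(y)=-\mathbf E\log\big(1-h\phi(y)\big).
$$

**Theorem 1.** *Let $\alpha>0$, $0<\lambda<1$ and $0<h<1/k$, and take any initial state whose velocities are not all equal. Then $\nu$ has no atoms, and the following hold.*

(i) *$\nu$ is singular on the set $\{y: kH(\lambda)<2r\chi(y)\}$.*

(ii) *There is $h_0>0$, depending only on $k$ and $\lambda$, such that $\nu$ is absolutely continuous on the set $\{y:\max_{i\neq j} g_{ij}(y)<h_0\}$. In particular, $\nu$ has a density whenever $h<h_0$.*

(iii) *For $k=2$ the condition in* (i) *is sharp. With*
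$$
\rho^*=\left(\frac{2h}{1-(1-\lambda)\lambda^{\lambda/(1-\lambda)}}\right)^{1/\alpha}-1,
$$
*$\nu$ is singular on $\{|y_1-y_2|<\rho^*\}$ and absolutely continuous on $\{|y_1-y_2|\ge\rho^*\}$.*

**Remark 1.** Let $\bar\varphi$ be the expected Fiedler number of the unweighted random graph, which is the critical velocity of [2]. Then $\chi(y)\ge\bar\varphi\min g_{ij}(y)$. So $\nu$ is singular wherever $2r\bar\varphi\min g_{ij}(y)>kH(\lambda)$.

**Remark 2.** For $k\ge3$ we do not determine the type of $\nu$ between the regions in (i) and (ii). The constant $h_0$ given by the proof is very small.

To see the difficulty, freeze the coefficients. The limit is then a random series of products of non-commuting matrices, and for two agents it is a Bernoulli convolution with geometric digits (compare Lindner and Sato [15]). Erdős [8] showed that Bernoulli convolutions can be singular for arithmetic reasons. Above the entropy threshold they are absolutely continuous outside a set of parameters of Hausdorff dimension zero. This is due to Shmerkin [17], after Solomyak [19] and Hochman [12]. Results for specified parameters use further input, such as arithmetic separation [14] or noise that has a density [16]. Our parameters are arbitrary and our noise is discrete.

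The key fact is that the flock chooses its own parameter. Near a configuration $y$, the measure $\nu$ looks like the frozen law with coefficients $g(y)$. We show that $g(\hat x)$ almost surely avoids any given set of small dimension, and therefore avoids the exceptional coefficients. For two agents, the size of the exceptional set follows from [17, 18]. For general $k$ we bound it by a non-commutative version of the counting argument of Erdős [9] and Kahane [13]. The idea of obtaining densities by freezing coefficients comes from stochastic differential equations [6, 10].

## 2. Examples

**The assumption $\alpha>0$ is needed.** Take $k=2$, $h=1/4$ and $\lambda=1/2$. Then $\rho^*=(2/3)^{1/\alpha}-1<0$, so $\nu$ has a density for every $\alpha>0$.

For $\alpha=0$, each successful connection halves the relative velocity. Hence $\hat x=x[0]+hSv[0]$ with $S=\sum_{n\ge0}(1+G_n)2^{-n}$, where the $G_n$ are independent geometric variables. The number $\mathbf E e^{2\pi i2^jS}$ does not depend on $j\ge0$. It is nonzero, being an absolutely convergent product of nonzero factors. By the Riemann–Lebesgue lemma there is no density. This is the argument of [8].

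**The two types coexist.** Let $k$ be arbitrary and $0<\alpha<1$. As in [2], $|v[t]|$ does not increase, so distances grow at most linearly. A step without failures at time $t$ therefore multiplies $|v|$ by at most $1-c(1+t)^{-\alpha}$. Given any history up to time $T$, the conditional expectation of $|\hat x-x[T]|$ is thus at most
$$
h|v[0]|\sum_{t\ge T}\exp\Big(-c(1-\lambda)^{\binom k2}\sum_{T\le i<t}(1+i)^{-\alpha}\Big)\le C(1+T)^{\alpha},
$$
uniformly for $\lambda$ bounded away from $1$.

With $T=0$, this shows that the laws $\nu$ are tight as $\lambda\to0$. On bounded sets $\chi$ stays bounded away from zero, while $H(\lambda)\to0$. By (i), *the mass of the singular part tends to one as $\lambda\to0$*.

Suppose also that the initial velocities are pairwise distinct. With positive probability all links fail during the first $T$ steps, after which all distances are of order $T$. With conditional probability at least $1/2$, the remaining displacement is $O(T^\alpha)$. Taking $T$ large and using (ii), *the absolutely continuous part is nonzero for every $\lambda\in(0,1)$*. For small failure rates, both parts are present.

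## 3. Proof of Theorem 1

### 3.1. Frozen coefficients

Put $m=\binom k2$. Let $\mathcal M$ be the space of linear maps of $\mathbb R^k_0=\{z\in\mathbb R^k:\sum z_i=0\}$, and $D=\dim\mathcal M=(k-1)^2$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the operator norm.

For an edge $e=\{i,j\}$, let $b_e$ be the difference of the $i$-th and $j$-th coordinate vectors. For weights $g=(g_e)$ and a graph $\Gamma$, set
$$
B_e(g)=g_eb_eb_e^{\top},\qquad A_\Gamma(g)=I-\sum_{e\in\Gamma}B_e(g).
$$
Regard $x_t=x[t]$ and $u_t=hv[t]$ as $k\times3$ matrices. If $\Gamma_t$ is the graph of working links at step $t$, then
$$
x_{t+1}=x_t+u_t,\qquad u_{t+1}=A_{\Gamma_t}(g(x_t))\,u_t .
$$

A *box* is a set $\mathcal K=[\gamma,\bar\gamma]^m$ with $0<\gamma<\bar\gamma<1/k$. Unnumbered constants $c,C$ may depend on the box and on the data of the model.

We have $\sum_e b_eb_e^\top=kI$ on $\mathbb R^k_0$. So for $g\in\mathcal K$ the symmetric map $A_\Gamma(g)$ has spectrum in $[1-k\bar\gamma,1]$, and its norm is at most $\varrho=1-k\gamma$ when $\Gamma$ is complete. By invertibility, the rows of $u_t$ always span $W$. Hence $S\mapsto x_t+Su_t$ maps $\mathcal M$ onto $\mathcal X$.

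For a sequence $\mathbf g=(g^{(t)})$ in $\mathcal K$, define
$$
S(\mathbf g)=\sum_{t\ge0}A_{\Gamma_{t-1}}(g^{(t-1)})\cdots A_{\Gamma_0}(g^{(0)}),\qquad
Z=\sum_{t\ge0}(t+1)\varrho^{\kappa_t-1},
$$
where $\kappa_t$ counts the complete graphs among $\Gamma_0,\dots,\Gamma_{t-1}$. By Minkowski's inequality, $Z$ has finite moments of all orders. Bounding each product, and changing one factor at a time, gives
$$
|S(\mathbf g)|\le CZ,\qquad |S(\mathbf g)-S(\mathbf g')|\le CZ\sup_t|g^{(t)}-g'^{(t)}|. \tag{1}
$$
The first bound also holds for the partial sums.

For a constant sequence we write $S(g)$, and we denote its law by $\mu_g$. Let $S_t(g)$ and $Z_t$ be the same quantities built from $\Gamma_t,\Gamma_{t+1},\dots$.

As long as the weights stay in $\mathcal K$ from time $t$ on, the configuration remains within $CZ_t|u_t|$ of $x_t$. If they stay there forever, then (1) and the Lipschitz continuity of $y\mapsto g(y)$ give
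$$
\hat x=x_t+\hat S_tu_t,\qquad |\hat S_t-S_t(g(x_t))|\le CZ_t^2|u_t|, \tag{2}
$$
where $\hat S_t$ is the series built with the true weights.

When the system flocks, its weights stay in some box. By the law of large numbers, $u_t\to0$ and $x_t\to\hat x$ exponentially fast, almost surely on that event.

Finally, let $\omega=(\Gamma'_1,\Gamma'_2,\dots)$ list the nonempty graphs in order, and put $P_n=A_{\Gamma'_n}(g)\cdots A_{\Gamma'_1}(g)$, with $P_0=I$. An empty graph acts as the identity, so
$$
S(g)=\sum_{n\ge0}(1+G_n)P_n, \tag{3}
$$
where the $G_n$ are the lengths of the runs of empty graphs. They are independent of each other and of $\omega$, and $\mathbf P(G_n=j)=(1-\beta)\beta^j$ with $\beta=\lambda^m$.

### 3.2. Atoms, and statement (i)

Suppose that $\nu(\{y\})>0$. By Lévy's zero-one law, there are states $(x_t,u_t)\to(y,0)$ from which the probability of ending at $y$ tends to one. Pass to a subsequence with $u_t/|u_t|\to w$, and take a box with $g(y)$ in its interior.

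Starting from these states, the weights stay in the box with probability tending to one. By (2), $(\hat x-x_t)/|u_t|$ converges in law to $S(g(y))w$, which must therefore be constant. But conditioning on $\Gamma_0$ being empty translates its law by $w\ne0$. This contradiction shows that there are no atoms.

For (i), note that $\|A_{\Gamma_0}(g(y))\|=1-h\phi(y)$. By continuity and the law of large numbers,
$$
\limsup_{t\to\infty} t^{-1}\log|u_t|\le-\chi(\hat x)
$$
almost surely on the flocking event. So if $0<c<\chi(\hat x)$, then $|\hat x-x_t|\le e^{-ct}$ for large $t$.

Let $c'>mH(\lambda)$. Almost surely, for large $t$, the observed sequence $(\Gamma_0,\dots,\Gamma_{t-1})$ has probability at least $e^{-c't}$. There are at most $e^{c't}$ such sequences, and each determines $x_t$. Thus, on the event $\chi(\hat x)>c$, the point $\hat x$ lies for all large $t$ in a deterministic union of at most $e^{c't}$ balls of radius $e^{-ct}$.

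The set of points with this property is Lebesgue null if $c'<r(k-1)c$. Rational numbers $c,c'$ meeting all these conditions exist when $kH(\lambda)<2r\chi(\hat x)$. This proves (i).

### 3.3. From the frozen system to the flock

Write $\|\cdot\|_1$ for the total variation norm. Call $g$ *regular* if, for some integer $L\ge1$,
$$
\|\mu_g(\cdot-Y)-\mu_g\|_1\le L|Y|^{1/L}\qquad\text{for all }Y\in\mathcal M,\ |Y|\le1. \tag{4}
$$
In that case $\mu_g$ is the limit in total variation of its mollifications, so it is absolutely continuous.

**Lemma 1.** *$\nu$ is absolutely continuous on the set $\{y: g(y)\text{ is regular}\}$.*

*Proof.* Let $E_L$ be the set of $g\in[1/L,h]^m$ that satisfy (4). These sets increase with $L$. They are compact, because $g\mapsto\mu_g$ is weakly continuous by (1).

Fix $L>1/h$ with $E_L\neq\emptyset$, and let $\tilde g_t$ be a point of $E_L$ nearest to $g(x_t)$. Define
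$$
\tau=\inf\{t:\ |u_t|+|g(x_t)-\tilde g_t|>Le^{-t/L}\},
$$
$$
\nu_t(B)=\mathbf P\big(\tau>t,\ x_t+S_t(\tilde g_t)u_t\in B\big).
$$
Conditioning on the first $t$ graphs shows that $\nu_t$ is absolutely continuous. Also, $\nu_t$ converges weakly to $\mathbf P(\tau=\infty,\ \hat x\in\cdot)$. We show that it converges in total variation.

The random points that define $\nu_t$ and $\nu_{t+1}$ are $x_{t+1}+Uu_t$ and $x_{t+1}+U'u_t$, where
$$
U=S_{t+1}(\tilde g_t)A_{\Gamma_t}(\tilde g_t),\qquad
U'=S_{t+1}(\tilde g_{t+1})A_{\Gamma_t}(g(x_t)).
$$
Condition on graphs $\Gamma_0,\dots,\Gamma_t$ for which $\tau>t+1$. Then (1) gives $\mathbf E|U-U'|\le Ce^{-t/L}$, where constants may now depend on $L$. The laws of $U$ and $U'$ satisfy (4) up to a constant factor, since the maps $A_\Gamma$ have bounded inverses.

Mollify both laws at scale $\eta\le1$. Each changes by at most $C\eta^{1/L}$ in total variation, and the two mollified laws differ by at most $C\,\mathbf E|U-U'|/\eta$. With $\eta=e^{-t/(2L)}$ we obtain
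$$
\|\nu_{t+1}-\nu_t\|_1\le\mathbf P(\tau=t+1)+Ce^{-t/(2L^2)} .
$$
This is summable, so $\mathbf P(\tau=\infty,\ \hat x\in\cdot)$ is absolutely continuous.

Suppose now that the system flocks and $g(\hat x)$ is regular. For large $L$ we have $g(\hat x)\in E_L$, hence $|g(x_t)-\tilde g_t|\le|g(x_t)-g(\hat x)|$. By exponential convergence, almost surely $\tau=\infty$ for large $L$. A union over $L$ finishes the proof. ∎

**Lemma 2.** *Let $\mathcal K$ be a box and $0<\sigma\le1$. Suppose that, for all $g\in\mathcal K$, the measure $\mu_g$ gives mass at most $C\eta^{D-1+\sigma}$ to every ball of radius $\eta\le1$. If $\mathcal N\subset\operatorname{int}\mathcal K$ has Hausdorff dimension less than $\sigma/5$, then $\nu\{y:g(y)\in\mathcal N\}=0$.*

*Proof.* If $g(\hat x)\in\mathcal N$, the weights eventually stay in $\mathcal K$. By the Markov property, it suffices to work on the event $\Omega$ that they stay there from time zero.

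We first show that, for every $a\in\mathbb R$ and all small $\delta$,
$$
\mathbf P\big(\Omega,\ a-\delta\le|\hat x|^2\le a\big)\le C\delta^{\sigma/5}. \tag{5}
$$
Let $t$ be the first time that $|u_t|\le\delta^{1/4}$. Then $|u_t|\ge(1-kh)\delta^{1/4}$. Consider the convex set
$$
\mathcal C=\{S\in\mathcal M:\ |x_t+Su_t|^2\le a\}.
$$
On the event in (5), $\hat S_t\in\mathcal C$. By the parallelogram law, one of the two maps $\hat S_t\pm(2\sqrt\delta/|u_t|)I$ lies outside $\mathcal C$. So $\hat S_t$ is within $C\delta^{1/4}$ of $\partial\mathcal C$.

Suppose also that $Z_t\le K$. By (1) and (2), $S_t(g(x_t))$ has norm at most $CK$ and lies within $\eta=CK^2\delta^{1/4}$ of $\partial\mathcal C$. For $\eta\le1\le K$, convexity shows that the set of such points is covered by $C(K/\eta)^{D-1}$ balls of radius $\eta$.

Given the past at the stopping time $t$, this set is fixed and $S_t(g(x_t))$ has law $\mu_{g(x_t)}$. The probability in (5) is therefore at most
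$$
CK^{D-1}\eta^\sigma+\mathbf P(Z>K).
$$
Take $K=\delta^{-c}$ with $c$ small. Since $Z$ has all moments, (5) follows.

By (5), the law of $|\hat x|^2$ on $\Omega$ vanishes on sets of dimension less than $\sigma/5$. Because $\alpha>0$,
$$
|y|^2=\frac1k\sum_e\Big(\big(h/g_e(y)\big)^{1/\alpha}-1\Big)^2 .
$$
The right side is a Lipschitz function of the weights on $\mathcal K$, so it maps $\mathcal N$ to such a set. ∎

We will check regularity with a standard Littlewood–Paley criterion. Fix a Schwartz function $\psi$ on $\mathcal M$ whose Fourier transform is $1$ for $|\xi|\le1/2$ and $0$ for $|\xi|\ge1$. Put $\psi_R=R^D\psi(R\,\cdot)$ and $\Delta_R=\psi_R-\psi_{R/2}$. The transform of $\Delta_R$ is supported in $R/4\le|\xi|\le R$. Then $g$ is regular as soon as, for some $c>0$,
$$
\|\mu_g*\Delta_R\|_1=O(R^{-c}),\qquad R=2,4,8,\dots \tag{6}
$$
Indeed, $\mu_g=\mu_g*\psi+\sum_R\mu_g*\Delta_R$. By Bernstein's inequality, translation by $Y$ changes the term of index $R$ by at most $C\min(1,R|Y|)R^{-c}$ in $L^1$. Summing gives (4).

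### 3.4. Statement (iii)

For $k=2$ we have $D=r=1$ and $P_n=a^n$ with $a=1-2g$. Also $\chi=(1-\lambda)\log(1/a)$, and the entropy of $G_0$ is $H(\lambda)/(1-\lambda)$. Hence the set in (i) is $\{|y_1-y_2|<\rho^*\}$, while $|y_1-y_2|>\rho^*$ means that the entropy of $G_0$ exceeds $\log(1/a)$. Equality holds at no more than two points of $\mathcal X$, which carry no mass.

We use two known results. Fix a finite set of at least two real digits. For all $a\in(0,1)$ outside a set of Hausdorff dimension zero, and for i.i.d. digits $d_n$ taking each value with positive probability, the law of $\sum_n d_na^n$ has the following properties.

- It has a density in $L^p$ for some $p>1$, provided the entropy of $d_0$ exceeds $\log(1/a)$ [18, Theorem A].
- Its Fourier transform is $O(|\xi|^{-c})$ for some $c>0$ [17, Proposition 2.3].

For an integer $K\ge2$, write $G_n=G_n'+KG_n''+2KG_n'''$ with $0\le G_n'<K$ and $G_n''\in\{0,1\}$. The three parts of a geometric variable are independent, and the entropy of $G_0'$ tends to that of $G_0$ as $K\to\infty$.

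Discard the exceptional sets for all $K$; their union has dimension zero. Take a remaining $a$ with $\log(1/a)$ below the entropy of $G_0$, and take $K$ large. Then $\sum G_n'a^n$ has a compactly supported density $f\in L^p$ with $1<p\le2$. The law $\mu''$ of $\sum KG_n''a^n$ has compact support and power Fourier decay.

Convolution with $\mu''*\Delta_R$ has norm $O(1)$ on $L^1$ and $O(R^{-c})$ on $L^2$. By interpolation, $f*\mu''*\Delta_R$ decays like a power of $R$ in $L^p$. It does so in $L^1$ as well, since $f*\mu''$ has compact support and $\psi$ decays rapidly. By (3), $f*\mu''$ is a convolution factor of $\mu_g$. Thus (6) holds and $g$ is regular.

It remains to check the hypothesis of Lemma 2. Let $a\in[a_0,a_1]\subset(0,1)$, and choose $K$ with $a_1^K\le1/3$. In (3), condition on everything except the parities of $G_0,G_K,G_{2K},\dots$. These remain independent, and each value has probability at most $1/(1+\lambda)$.

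Two parity sequences that first differ at $G_{Kj}$ give sums at least $a^{Kj}/2$ apart. So an interval shorter than $a_0^{Kj}/2$ has mass at most $(1+\lambda)^{-j}$. This is the required bound, for some $\sigma>0$.

By Lemma 2, $g(\hat x)$ almost surely avoids the discarded set. Lemma 1 now gives (iii).

### 3.5. A counting lemma

For (ii) we need to know that few trajectories of a slow linear system stay close to the integers.

Let $\mathcal V$ be a Euclidean space of dimension $d$, with a linear form $\theta$ and linear maps $\mathbf B_e$ indexed by the $m$ edges. For a word $w=e_1\cdots e_j$ of length $|w|=j\ge0$, write $\mathbf B_w=\mathbf B_{e_1}\cdots\mathbf B_{e_j}$. Denote by $\langle\cdot\rangle$ the distance to the nearest integer. Given $\ell\ge1$, set
$$
N_j(z)=\max_{|w|=j}|\theta(\mathbf B_wz)|,\qquad N(z)=\max_{j<\ell}N_j(z),\qquad
q(z)=\max_{|w|<\ell}\langle\theta(\mathbf B_wz)\rangle^2 .
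$$
Fix any sequence of graphs $\Gamma_n'$, and put $z_0=z$ and $z_n=(I-\sum_{e\in\Gamma'_n}\mathbf B_e)z_{n-1}$.

**Lemma 3.** *Given $d,m,\ell$ and $M',\varepsilon'>0$, there are $\delta>0$ and $R_0$ with the following property. Let $R\ge R_0$ and $\bar n\ge1$, and suppose that for all $z\in\mathcal V$*
$$
N_\ell(z)\le\delta N(z),\qquad \max_{n\le\bar n}N(z_n)\le R|z|,\qquad N(z_{\bar n})\le R^{-3}|z|. \tag{7}
$$
*Then the set of $z$ with $|z|\le R^2$ and $\sum_{n<\bar n}q(z_n)\le M'\log R$ splits into at most $R^{\varepsilon'}$ parts, each of diameter at most $1/4$ for the seminorm $N$.*

*Proof.* Let $C_1=2\ell m^\ell$, and let $T\ge4C_1$ be an integer to be chosen at the end. Put
$$
\eta_j=T^{-5^j},\qquad\delta=\eta_\ell^{2\ell},\qquad R_0=2/\eta_\ell .
$$
The recursion gives $N_j(z_n)\le N_j(z_{n+1})+mN_{j+1}(z_n)$. Iterating in $j$, we get $N(z_n)\le\ell m^\ell N(z_{n+1})+m^\ell\delta N(z_n)$. Hence
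$$
N(z_n)\le C_1N(z_{n+1}). \tag{8}
$$

*The cost of becoming small.* We claim that, for $n'<n''$,
$$
N(z_{n'})>\tfrac14\ \text{ and }\ N(z_{n''})\le\eta_\ell
\quad\Longrightarrow\quad\sum_{n'\le n<n''}q(z_n)\ge T/4. \tag{9}
$$
Let $n$ be the first time after $n'$ with $N(z_n)\le1/4$. By (8), $N(z_n)\ge\eta_0$. So there is a largest $j<\ell$ with $N_j(z_n)\ge\eta_j$. Let $w$ be a word attaining $N_j(z_n)$.

Applying the first inequality of (7) to the vectors $\mathbf B_{w'}z$ gives $N_i\le\delta\max_{i-\ell\le i'<i}N_{i'}$ for $i\ge\ell$. By induction,
$$
N_i(z_n)\le\delta^{\lfloor i/\ell\rfloor}\le\eta_\ell^{\,i}\qquad(i\ge\ell).
$$
Together with the choice of $j$, this yields $N_{j+i}(z_n)\le\eta_j^{5i}$ for every $i\ge1$.

If $0\le t\le T\eta_j^{-2}$, then $4mt\le\eta_j^{-4}$. Expanding the product of $t$ steps, we obtain
$$
|\theta(\mathbf B_wz_{n+t})-\theta(\mathbf B_wz_n)|\le\sum_{i\ge1}(mt)^i\eta_j^{5i}\le\eta_j/3 .
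$$
So $|\theta(\mathbf B_wz_{n+t})|$ stays in $[2\eta_j/3,\,1/2]$. All these times precede $n''$, because $2\eta_j/3>\eta_\ell$. Each contributes at least $4\eta_j^2/9$ to the sum, which proves (9).

*Epochs.* Consider the norms
$$
p_n(z)=\max\Big(R^{-3}|z|,\ \max_{n\le n'\le\bar n}N(z_{n'})\Big).
$$
By (7) and (8), we have $p_{\bar n}=R^{-3}|\cdot|$, $p_0\le R|\cdot|$ and $p_{n+1}\le p_n\le C_1p_{n+1}$.

Put $n_0=\bar n$. Let $n_{i+1}$ be the largest $n<n_i$ for which $p_n\le2p_{n_i}$ fails somewhere on $\mathcal V$, or $0$ if there is none. Stop at $n_J=0$, and call the intervals $[n_{i+1},n_i)$ *epochs*. Note that $p_{n_{i+1}}\le2C_1p_{n_i}$.

Let $O'\subset O$ be the unit balls of $p_{n_{i+1}}$ and $p_{n_i}$. Except possibly in the last epoch, some $z\in O$ has $p_{n_{i+1}}(z)>2$. Then $O$ contains the disjoint sets $O'$ and $\frac34z+\frac14O'$. Comparing volumes gives $(1+4^{-d})^{J-1}\le R^{4d}$. So $J\le C_2\log R$, with $C_2$ depending only on $d$.

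*Counting.* For $z$ in our set, go through the epochs backwards in time, adding up the values $q(z_n)$. If the total is at least $T/16$ after an epoch, mark that epoch and reset the total to zero. There are at most $K=16M'T^{-1}\log R$ marks.

Fix the set of marked epochs. The corresponding points form a part of $p_{\bar n}$-diameter at most $2/R\le\eta_\ell$, which we now subdivide.

Suppose that a part has $p_{n''}$-diameter at most $\eta_\ell$, and that $[n',n'')$ is a maximal, possibly empty, run of unmarked epochs. For $z,z'$ in this part,
$$
\sum_{n'\le n<n''}q(z_n-z_n')\le2\sum_{n'\le n<n''}\big(q(z_n)+q(z_n')\big)<T/4 .
$$
By (9), applied to $z-z'$ from each time in the run, the $p_{n'}$-diameter of the part is at most $1/4$.

After the next marked epoch, the diameter in the new norm is at most $C_1/2$. By the usual volume bound for coverings, we can then split the part into at most
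$$
(3C_1/\eta_\ell)^d\le\Lambda:=T^{d(1+5^\ell)}
$$
parts of diameter at most $\eta_\ell$, and continue. At time zero, all parts have $p_0$-diameter at most $1/4$.

Summing over the sets of marks, the number of parts is at most
$$
\sum_{i\le K}\binom Ji\Lambda^i\le(T\Lambda)^K(1+1/T)^J\le R^{(16M'\log(T\Lambda)+C_2)/T}.
$$
The exponent is $O(T^{-1}\log T)$, so it is below $\varepsilon'$ for large $T$. ∎

### 3.6. Statement (ii)

Fix
$$
\varepsilon=1/20,\qquad s=120m,\qquad \ell=sm+1,
$$
and for large $R$ put $\bar n=\lceil\log^2R\rceil$. We work in a box $\mathcal K=[\gamma,h_0]^m$. The constant $h_0$ is chosen below and does not depend on $\gamma$.

**Fourier decay away from resonances.** Let $\mu_{g,\omega}$ be the law of $S(g)$ given $\omega$. We use the characters $e^{2\pi i\operatorname{tr}(S\xi)}$, $\xi\in\mathcal M$. For real $a$,
$$
|\mathbf Ee^{2\pi iaG_0}|^{-2}=1+\frac{4\beta\sin^2\pi a}{(1-\beta)^2}\ge1+16\beta\langle a\rangle^2\ge e^{2\beta\langle a\rangle^2}.
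$$
So (3) gives
$$
|\hat\mu_{g,\omega}(\xi)|\le\exp\Big(-\beta\sum_{n\ge0}\langle\operatorname{tr}(P_n\xi)\rangle^2\Big).
$$

Write $B_w$ for the product of the $B_e(g)$ along a word $w$, and put
$$
q_n=\max_{|w|<\ell}\langle\operatorname{tr}(B_wP_n\xi)\rangle^2 .
$$
Since $B_e=I-A_{\{e\}}$, each of these $B_w$ is a signed sum of at most $2^\ell$ products of fewer than $\ell$ maps $A_{\{e\}}$. One such product $A$ therefore satisfies $\langle\operatorname{tr}(AP_n\xi)\rangle^2\ge4^{-\ell}q_n$.

Let $\pi_0=(1-\lambda)\lambda^{m-1}/(1-\beta)$ be the probability that a nonempty graph consists of one given edge. With conditional probability at least $\pi_0^\ell$, the graphs following $\Gamma'_n$ produce the product $A$. Hence, with $c_0=\beta\pi_0^\ell4^{-\ell}/2$,
$$
\mathbf E\Big[\exp\Big(-\beta\sum_{n\le n'<n+\ell}\langle\operatorname{tr}(P_{n'}\xi)\rangle^2\Big)\,\Big|\,\Gamma_1',\dots,\Gamma_n'\Big]\le e^{-c_0q_n}.
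$$
Iterating gives $\mathbf E\big[|\hat\mu_{g,\omega}(\xi)|\exp(c_0\sum q_n)\big]\le1$, where the sum runs over the $n<\bar n$ in any one residue class modulo $\ell$.

Set $M=(2D+1)\ell/c_0$. Call $(g,\xi)$ *resonant* if $g\in\mathcal K$, $|\xi|\le R$ and $\sum_{n<\bar n}q_n\le M\log R$. If the last inequality fails, some residue class contributes more than $(M/\ell)\log R$. So, for $g\in\mathcal K$ and $|\xi|\le R$,
$$
\mathbf E\big[|\hat\mu_{g,\omega}(\xi)|;\ (g,\xi)\text{ is not resonant}\big]\le\ell R^{-2D-1}. \tag{10}
$$

**There are few resonances.** We make the dependence on $g$ linear by passing to Taylor polynomials. Divide $\mathcal K$ into at most $CR^{\varepsilon/3}$ cubes of side at most $R^{-2/s}$. Fix one of them, with center $g^0$.

Let $\mathcal A$ be the algebra of polynomials in $g-g^0$ with coefficients in $\mathcal M$, modulo terms of degree at least $s$. Give it the Euclidean norm of the coefficients. Let $\mathcal V$ be its dual, whose dimension $d$ depends only on $k$. Define
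$$
(\mathbf B_ez)(F)=z(FB_e),\qquad\theta(z)=z(I),
$$
so that $\theta(\mathbf B_wz_n)=z(B_wP_n)$.

Take $\delta$ from Lemma 3, with $M'=3M$ and $\varepsilon'=\varepsilon/3$, and set
$$
h_0=\min\big(2^{-s-1}\delta,\ 1/(2k)\big).
$$
This number depends only on $k$ and $\lambda$.

We check (7). A word $w$ of length $\ell$ contains some edge $e$ at least $s+1$ times, so it can be written as $w=w_0\,e\,w_1\,e\cdots w_s\,e\,w_{s+1}$. Since $B_e$ has rank one,
$$
B_eB_{w_i}B_e=f_iB_e,\qquad f_i=g_e\,b_e^\top B_{w_i}b_e,\qquad|f_i(g^0)|\le2h_0 .
$$
Thus $B_w=f_1\cdots f_s\,B_{w_0}B_eB_{w_{s+1}}$, and omitting some of the scalar factors $f_i$ gives the product along a shorter word.

In $\mathcal A$ we have $\prod_{i=1}^s(f_i-f_i(g^0))=0$. Expanding this identity expresses $B_w$ as a combination of fewer than $2^s$ shorter products, with coefficients at most $2h_0$ in absolute value. This is the first inequality in (7).

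For $|w|<\ell$, the derivatives of $B_wP_n$ of order at most $s$ are bounded on $\mathcal K$ by $C(n+1)^s\varrho^{\kappa_n'}$. Here $\kappa_n'$ counts the complete graphs among $\Gamma'_1,\dots,\Gamma'_n$. Let $\Omega_R$ be the event $\varrho^{\kappa'_{\bar n}}\le R^{-4}$. By Markov's inequality,
$$
\mathbf P(\Omega_R^c)\le R^4e^{-c\log^2R}.
$$
On $\Omega_R$, the other two inequalities in (7) hold for large $R$.

For $g$ in the cube and $|\xi|\le R$, define $z\in\mathcal V$ by $z(F)=\operatorname{tr}(F(g)\xi)$, using the representative of $F$ of degree less than $s$. For large $R$ we have $|z|\le R^2$, and Taylor's formula gives
$$
\big|z(B_wP_n)-\operatorname{tr}\big(B_w(g)P_n(g)\xi\big)\big|\le C\bar n^sR^{-1}\le R^{-1/2}\qquad(|w|<\ell,\ n\le\bar n).
$$
So a resonant pair has $\sum_{n<\bar n}q(z_n)\le3M\log R$, and Lemma 3 applies.

Adding over the cubes, we conclude that on $\Omega_R$ the resonant pairs split into at most $R^\varepsilon$ classes. Any two pairs in one class satisfy
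$$
\big|\operatorname{tr}(B_w(g)\xi)-\operatorname{tr}(B_w(g')\xi')\big|\le1\qquad(|w|<\ell). \tag{11}
$$

Next we show that the classes are small. Given edges $e_1,e,e_4$, choose an edge $e_2$ meeting $e_1$ and $e$, and an edge $e_3$ meeting $e$ and $e_4$. Then $B_{e_1e_2ee_3e_4}$ is a multiple of $b_{e_1}b_{e_4}^\top$, with a coefficient at least $\gamma^5$ in absolute value. The maps $b_{e_1}b_{e_4}^\top$ span $\mathcal M$. Hence, for every $e$ and $\xi$, some word $w$ of length five containing $e$ has $|\operatorname{tr}(B_w\xi)|\ge c|\xi|$. This has two consequences.

(a) *For fixed $g$, the frequencies in one class form a set of diameter at most $C$.* To see this, apply the last bound to $\xi-\xi'$ and use (11).

(b) *If $(g,\xi)$ and $(g',\xi')$ are in one class and $|\xi|\ge R/4$, then $|g-g'|\le C/R$.* Indeed, doubling the letter $e$ in $w$ multiplies $B_w$ by $2g_e$. Applying (11) to both words gives $|g_e-g'_e|\,|\operatorname{tr}(B_w(g)\xi)|\le1$.

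**Conclusion.** By (a), (10) and the bound on $\mathbf P(\Omega_R^c)$, for every $g\in\mathcal K$,
$$
\int_{|\xi|\le R}|\hat\mu_g(\xi)|\,d\xi\le CR^\varepsilon .
$$
Esseen's concentration inequality bounds the mass of a ball of radius $1/R$ by $CR^{-D}$ times this integral. Thus the hypothesis of Lemma 2 holds with $\sigma=1-\varepsilon$.

Now take a grid of cubes of side $1/R$. Say that a cube is *hit* if $\Omega_R$ occurs and the cube contains a $g$ such that $(g,\xi)$ is resonant for some $|\xi|\ge R/4$. By (b), at most $CR^\varepsilon$ cubes are hit. So at most $CR^{2\varepsilon}$ cubes are hit with probability greater than $R^{-\varepsilon}$.

Let $\mathcal N$ be the set of points that lie in such a cube for infinitely many $R=2,4,8,\dots$. Its Hausdorff dimension is at most $2\varepsilon$.

Let $g\in\mathcal K\setminus\mathcal N$, and let $R$ be a large power of two. Put
$$
\mu'=\mathbf E[\mu_{g,\omega};\ \Omega_R\text{ occurs and the cube of }g\text{ is not hit}].
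$$
The positive measure $\mu_g-\mu'$ has mass at most $2R^{-\varepsilon}$. By (10), $|\hat\mu'(\xi)|\le\ell R^{-2D-1}$ for $R/4\le|\xi|\le R$. Therefore $|\mu'*\Delta_R|\le CR^{-D-1}$ everywhere, and its integral over the ball of radius $R$ is at most $C/R$. Its integral outside that ball is at most
$$
C\,\mathbf P\big(|S(g)|>R/2\big)+\int_{|Y|>R/2}|\Delta_R(Y)|\,dY\le C/R .
$$
Hence $\|\mu_g*\Delta_R\|_1\le CR^{-\varepsilon}$, and $g$ is regular by (6).

Since $2\varepsilon<(1-\varepsilon)/5$, Lemma 2 shows that $g(y)$ is regular for $\nu$-almost every $y$ with $g(y)\in\operatorname{int}\mathcal K$. Letting $\gamma\to0$ and applying Lemma 1 gives (ii). This completes the proof of Theorem 1. ∎
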